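# Differentially Private Label Propagation at Any Depth on Low-Resistance Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph learning methods spread labels along random walks, either through Personalized PageRank (PPR) with teleport probability $\alpha$, or by walking until a labeled node is reached ($\alpha=0$). The known error bounds for private PPR deteriorate as the walks get longer.

We show that long walks cost only logarithmic factors when every edge has small effective resistance. We give a polynomial-time algorithm that is $(\varepsilon,\delta)$-edge-differentially private on all undirected, unweighted graphs and releases the propagated values at all nodes. Given public labels in the Euclidean unit ball and a bound $\rho$ on the resistance of every edge, its error in each coordinate at each node is $\widetilde O(\rho/\varepsilon)$. This holds for any $\alpha\in[0,1/2]$ and any spectral gap, and it is optimal over such graphs up to logarithmic factors. For scalar labels, $\alpha=0$, and edge resistances at most $\varepsilon/\mathrm{polylog}(n/\delta)$, a second algorithm has error $\widetilde O((\mathrm{DS}+n^{-9})/\varepsilon)$, where $\mathrm{DS}$ is the largest change that deleting one edge causes at any node.

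## 1 Introduction

A basic way to learn on a graph is to give each node the average label found at the end of a random walk from it. Stopping the walk at a random time gives the PPR propagation used in graph neural networks [13]. Stopping it at the first labeled node gives harmonic label propagation [20]. In both cases the result depends on the edges, which may record sensitive relationships.

Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong [11] introduced edge-level differential privacy (DP) for PPR. By capping the flow on each edge, they obtain an algorithm that is private on every graph. On graphs of minimum degree $D$, it needs noise of scale $O(1/(\varepsilon\alpha D))$ for one source. Wei, Chien and Li [19] add noise during the diffusion, with bounds that depend on its contraction rate. Private neighborhood aggregation [17] serves all nodes, but its noise grows with the number of hops. Private synthetic graphs preserve cuts [10, 15] or the Laplacian [12] up to additive errors, and their known guarantees for hitting times need a large spectral gap [16].

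These results leave open whether privacy limits how far labels can be propagated. There are two obstacles. First, one edge in a bottleneck can shift the values of all $n$ nodes, so independent noise loses a factor $\sqrt n$. Second, one added edge between distant regions can change the answer by a constant, even when all degrees are large. Noise calibrated to the local sensitivity then destroys the signal.

### 1.1 Our results and outline of the paper

We overcome both obstacles for graphs in which every edge has small effective resistance. This condition does not require expansion. For example, an edge that lies in $t$ triangles has resistance at most $2/(t+2)$. Throughout, graphs are undirected and unweighted, labels are public and lie in the unit ball of $\mathbb R^k$, and $\widetilde O$ hides powers of $\log(nk/\delta)$. When $\alpha=0$, the accuracy statements assume a labeled node in every component.

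**Error independent of depth (Theorem 5.2).** Given $\rho$, our algorithm is $(\varepsilon,\delta)$-DP on every graph. If all edges have resistance at most $\rho$, it has error $\widetilde O(\rho/\varepsilon)$ in every coordinate at all nodes simultaneously, for any $\alpha\in[0,1/2]$. The same bound holds with $\rho=1/(\alpha D)$ on graphs of minimum degree $D$, which extends the single-source rate of [11] to all sources at once. On an arbitrary graph, the extra error at a node is at most twice the probability that its walk picks an edge outside the low-resistance core. Error $\Omega(\min\{1,\rho\log n/\varepsilon\})$ is necessary when $n\ge16/\rho$ and $\delta\le n^{-2}$ (Theorem A.1).

**Error adapted to the instance (Theorem 6.1).** Let the labels be scalars, let $\alpha=0$, and let all edge resistances be at most $\varepsilon/\mathrm{polylog}(n/\delta)$. Then an algorithm with no tuning parameter has error $\widetilde O((\mathrm{DS}(G)+n^{-9})/\varepsilon)$, where $\mathrm{DS}(G)$ is the largest change at any node caused by deleting one edge. With constant probability, every private algorithm errs by $\mathrm{DS}(G)/2$ on $G$ or on one of these neighbors (Proposition A.2).

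As an example, take a chain of $m\ge D^2$ cliques of size $D$. Join consecutive cliques completely, and label the two end cliques $0$ and $1$. Walks from the middle take $\Theta(m^2)$ steps, and the local sensitivity is $\Omega(1)$. Yet the second algorithm has error $\widetilde O(1/(\varepsilon n))$ at every node once $D\ge\mathrm{polylog}(n/\delta)/\varepsilon$.

The main idea is that a node whose value has been released can serve as a labeled node. Walks stop at such an *anchor*, so it shields the edges behind it (Section 3). We show that every set $B$ of sources has a set of at most $|B|/2$ anchors such that any other node is reached by only polylogarithmically many of the walks from $B$, in expectation. Moreover, these anchors can be found privately. Recursing gives logarithmically many levels, however long the walks are (Section 4). Section 5 obtains privacy on all graphs by capping leverage scores, and Section 6 gives the instance-adapted algorithm.

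The hierarchy can be viewed as an extension of the binary tree mechanism [6, 9] from a public path to a private graph. The analysis of anchor selection is inspired by private set cover [14]. Capping to bound sensitivity follows [11], while reweighting to reduce leverage comes from [7] and appears in private estimation in [5]. Section 6 also uses Gaussian sketches [4, 18], propose-test-release [8], and iterative shrinking of an error bound [3].

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph on $n\ge2$ public nodes. Write $d(v)$ for the degree of $v$ and $R_G(e)$ for the effective resistance between the endpoints of $e$. We take $0<\varepsilon\le1$ and $0<\delta\le1/2$, and set
$$\ell=\lceil C_0\ln(nk/\delta)\rceil$$
for a sufficiently large absolute constant $C_0$. We use standard facts about electrical networks [2]. Algorithms use exact real arithmetic. The one convex program they need can be solved to exponentially small error in polynomial time, and we treat its solution as exact.

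### 2.1 Personalized PageRank and Label Propagation

The public input consists of a set $V_0\subseteq V$ of labeled nodes, a function $f:V\to\mathbb R^k$ with $\|f(v)\|_2\le1$, and $\alpha\in[0,1/2]$. Put $\beta=2\alpha/(1-\alpha)\le2$.

A walk stops at any labeled or isolated node. At any other node it picks a uniformly random incident edge. It then stops with probability $\beta/(1+\beta)$, and otherwise crosses the edge. We wish to release
$$h_G(s)=\mathbb E[f(\text{last node of the walk from }s)]\qquad\text{for all }s\in V.$$
If $V_0=\emptyset$, then $h_G(s)=\sum_v\mathbf p(s)_vf(v)$, where $\mathbf p(s)$ is the lazy PPR vector of [11]. If $\alpha=0$, then $h_G$ is the harmonic extension of the labels. In that case our accuracy statements, but not our privacy statements, assume that every component meets $V_0$.

**Definition 2.1.** With $1/0=\infty$, let
$$\rho(G)=\max_{e=\{u,v\}\in E}\ \min\Big\{R_G(e),\ \frac1{\alpha\min\{d(u),d(v)\}}\Big\}.$$
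The *$\rho$-core* of $G$ is the largest subgraph $H$ with $\rho(H)\le\rho$. For a subgraph $H$, let $q_H(s)$ be the probability that the walk from $s$ in $G$ ever picks an edge outside $H$.

The core is well defined because adding edges lowers resistances and raises degrees.

**Networks.** Let $U=V\setminus V_0$. Give each $v\in U$ a copy $v^*$ with $f(v^*)=f(v)$. The *terminals* are $T=V_0\cup\{v^*:v\in U\}$. Each pair $\{u,v\}$ owns at most three *resistors* $a$, with nominal conductances $c_a$:

- the resistor $(u,v)$, with $c_a=1$;
- if $\beta>0$, a resistor $(x,x^*)$ with $c_a=\beta$ for each $x\in\{u,v\}\cap U$.

A *network* assigns a conductance $w_a\ge0$ to each resistor. It also has a fixed conductance $\mu=n^{-20}$ between each $v\in U$ and $v^*$. Its walk moves in proportion to conductances and stops at $T$. The network $w_G$ gives the resistors of $E$ their nominal conductances and gives all others conductance zero.

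For $a=(x_a,y_a)$, let $b_a=e_{x_a}-e_{y_a}\in\mathbb R^U$, where $e_t=0$ for terminals. Define
$$M(w)=\mu I+\sum_aw_ab_ab_a^\top,\qquad R_a(w)=b_a^\top M(w)^{-1}b_a,\qquad\nabla\phi(a)=\phi(x_a)-\phi(y_a).$$
Given values on $S\subseteq U$, and the values $f$ on $T$, their *extension* in $w$ assigns to $v$ the expected value at the first point of $S\cup T$ visited from $v$. We write $h^w$ for the extension with $S=\emptyset$.

**Fact 2.2.** (i) Replacing any $\alpha\in(0,n^{-10})$ by $n^{-10}$ changes $h_G$ by $O(n^{-7})$, preserves the cores, and does not increase $q_H$.

(ii) Let $\alpha=0$ or $\alpha\ge n^{-10}$. If $0\le w\le w_G$, with equality on the resistors of a subgraph $H$, then $\|h^w(s)-h_G(s)\|_2\le2q_H(s)+2n^{-9}$ for all $s$.

The proof is in Appendix B. By (i), we assume from now on that $\alpha=0$ or $\alpha\ge n^{-10}$.

### 2.2 Differential Privacy

Two graphs are *neighbors* if they differ in one edge. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in O]\le e^\varepsilon\Pr[\mathcal A(G')\in O]+\delta$ for all neighbors $G,G'$ and all events $O$.

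Our outputs are functions of a *transcript* of random releases. Its *privacy loss* is the logarithm of the ratio between its densities on $G$ and on $G'$. The losses of successive stages add. For DP it suffices that, for every ordered pair of neighbors, the loss exceeds $\varepsilon$ with probability at most $\delta$ in the run on $G$.

Put $p=2\ell/\varepsilon$. A release with conditional laws $P,Q$ on the two inputs has *cost* $\gamma$ if $\mathbb E_P[(dP/dQ)^p]\le e^{p^2\gamma}$. The next lemma is a form of the moments accountant [1], proved in Appendix B.

**Lemma 2.3.** (i) Adding independent $N(0,\nu^2)$ noise to the coordinates of two vectors at Euclidean distance at most $\Delta$ has cost $\Delta^2/\nu^2$.

(ii) Consider independent Poisson variables with means $z_u$ on one input and $z'_u$ on the other, and let $\Delta_u=\ln(z_u/z'_u)$. If $p|\Delta_u|\le1$ for all $u$, releasing them has cost $2\sum_uz_u\Delta_u^2$.

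(iii) Call some histories good. Suppose the $j$-th release has cost $\gamma_j$ after every good history, for fixed $\gamma_j\ge0$ with $\sum_j\gamma_j\le\varepsilon^2/(4\ell)$. Then the probability that all histories of the run are good and the loss exceeds $\varepsilon$ is at most $e^{-\ell}$.

## 3 Warm-Up: Propagation from Given Anchors

Fix a network $w$ and anchors $S\subseteq U$. Let $\psi_S(v,u)$ be the probability that the walk from $v$ visits $u$ before it visits $S\cup T$. It is $0$ if $u$ or $v$ lies in $S\cup T$, and $\psi_S(u,u)=1$ for $u\in U\setminus S$. For sources $B\subseteq U$, the *load* of $u$ is
$$\lambda_S(u)=\sum_{v\in B}\psi_S(v,u).$$
Both quantities can only decrease as $S$ grows.

We compare two networks $w,w'$ through
$$\kappa_a=|w_a-w'_a|\max\{R_a(w),R_a(w')\},\qquad\kappa=\sum_a\kappa_a .$$
Since $b_ab_a^\top\preceq R_a(w)M(w)$, we have $M(w')\preceq(1+\kappa)M(w)$, and likewise with $w$ and $w'$ exchanged.

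**Lemma 3.1.** Let $\phi,\phi'$ be the extensions in $w,w'$ of the same arbitrary values on $S\cup T$. With $\psi$ computed in $w$,
$$\|\phi'(v)-\phi(v)\|_2\le\sum_a\kappa_a\,\|\nabla\phi'(a)\|_2\,\min\{1,\psi_S(v,x_a)+\psi_S(v,y_a)\}.$$

*Proof.* Let $W=U\setminus S$, and let $M_W$ be the principal submatrix of $M(w)$ on $W$. Put $g_a=M_W^{-1}(b_a|_W)$, extended by zero. Subtracting the harmonicity equations of $\phi$ and $\phi'$ gives
$$\phi'(v)-\phi(v)=-\sum_a(w'_a-w_a)\,g_a(v)\,\nabla\phi'(a).$$
Each row of the Green matrix $M_W^{-1}$ is nonnegative and is largest on the diagonal, so $g_a(x_a)\ge0\ge g_a(y_a)$. The difference $g_a(x_a)-g_a(y_a)$ is the resistance across $a$ with $S\cup T$ grounded, which is at most $R_a(w)$. Thus $|g_a|\le R_a(w)$ at both endpoints.

The function $g_a$ is harmonic on $W\setminus\{x_a,y_a\}$ and vanishes on $S\cup T$. Hence $|g_a(v)|$ is at most $R_a(w)$ times the probability of reaching an endpoint of $a$ before $S\cup T$. ∎

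**Corollary 3.2.** If all loads are at most $2K$ and $\sum_a\kappa_a\|\nabla\phi'(a)\|_2\le\zeta$, then
$$\sum_{v\in B}\|\phi'(v)-\phi(v)\|_2^2\le8K\zeta^2.$$

*Proof.* For every $x$ we have $\sum_{v\in B}\psi_S(v,x)^2\le\lambda_S(x)\le2K$. Apply Lemma 3.1 and the triangle inequality in $\mathbb R^B$. ∎

This bound depends on neither $|B|$ nor the length of the walks. It remains to find anchors that make all loads small.

## 4 Propagation with Privately Chosen Anchors

Set $K=400\ell^2$. Algorithm 1 slowly lowers a threshold and samples nodes whose load is close to it.

> **Algorithm 1: Shield$(w,B)$**
> 1. Set $S\gets\emptyset$. If $|B|\le K$, output $S$.
> 2. For $t=5\ell^2,5\ell^2-1,\dots,0$:
>    - Let $K_t=K(1+\frac1{4\ell})^t$, and let $z_u=\exp\big(\ell(\lambda_S(u)/K_t-1)\big)$ for $u\in U\setminus S$.
>    - Release independent $N_u\sim\mathrm{Poisson}(z_u)$, and add to $S$ every $u$ with $N_u>0$.
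> 3. Output $S$.

Utility and privacy both follow from one invariant:
$$\sum_{u\in U\setminus S}z_u\,\psi_S(x,u)\le4\ell\qquad\text{for all }x\in U.\tag{1}$$
Taking $x=u$ shows that (1) implies $z_u\le4\ell\le e^\ell$, and therefore
$$\lambda_S(u)\le2K_t\qquad\text{for all }u.\tag{2}$$

**Lemma 4.1.** With probability at least $1-13n\ell^2e^{-\ell}$, invariant (1) holds at the start of every round, the output has $|S|\le|B|/2$, and all final loads are at most $2K$.

*Proof.* The case $|B|\le K$ is immediate. Otherwise, in the first round $K_t\ge e^\ell\ge2n$, so $z_u\le e^{-\ell/2}$ and (1) holds.

Suppose (1) holds in some round, and let $S^+,z^+$ belong to the next round. Loads do not increase, so (2) gives $z_u^+\le e^{1/2}z_u\le2z_u$.

Fix $x$ and a trajectory from $x$, stopped at $S\cup T$. List its distinct nodes in $U\setminus S$ in order of first visit. Let $Y$ be the sum of $z_u$ over those that precede the first newly selected one, or over all of them if none is selected. A prefix of total weight $y$ contains no selected node with probability $e^{-y}$. So $\Pr[Y>y]\le e^{-y}$ and $\mathbb Ee^{Y/2}\le2$.

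The average of $Y$ over trajectories is $X=\sum_uz_u\psi_{S^+}(x,u)$. Jensen's inequality gives $\mathbb Ee^{X/2}\le2$, so $\Pr[X>2\ell]\le2e^{-\ell}$. Thus (1) holds in the next round except with probability $2ne^{-\ell}$. There are at most $6\ell^2$ rounds, and (2) at $t=0$ bounds the final loads.

For the size of $S$, split the nodes according to whether their load is below $K_t/2$. Summing (1) over $x\in B$ gives
$$\sum_uz_u\le ne^{-\ell/2}+\frac2{K_t}\sum_uz_u\lambda_S(u)\le ne^{-\ell/2}+\frac{8\ell|B|}{K_t}.$$
Since $\sum_t1/K_t\le5\ell/K$, the sum of all $z_u$ over all rounds is at most $1+|B|/10$. The process $\exp(\sum N_u-(e-1)\sum z_u)$, with sums over the rounds so far, is a martingale of mean one. Hence, except with probability $e^{-\ell}$,
$$|S|\le2(1+|B|/10)+\ell\le|B|/2.\qquad∎$$

**Lemma 4.2.** Let $\kappa\le\varepsilon/(8\ell^2)$. If (1) holds for $w$ in a round, then that round has cost $512\ell^3\kappa^2$ for the pair $w,w'$.

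*Proof.* Let primes denote quantities in $w'$, and put
$$J_u=\sum_a\kappa_a\,|\psi'_S(x_a,u)-\psi'_S(y_a,u)|\le\kappa.$$
The function $\psi_S(\cdot,u)$ is the extension of the value $1$ at $u$ and $0$ on $S\cup T$. Apply Lemma 3.1 with anchors $S\cup\{u\}$, and use (2). This gives
$$|\psi'_S(v,u)-\psi_S(v,u)|\le J_u,\qquad|\lambda'_S(u)-\lambda_S(u)|\le4K_tJ_u .$$
Let $J=\sum_uz_uJ_u$. By the first bound and (1),
$$J\le2\kappa\max_x\sum_uz_u\psi'_S(x,u)\le2\kappa(4\ell+J),$$
so $J\le16\kappa\ell$. By the second bound, $|\Delta_u|\le4\ell J_u\le1/p$. Lemma 2.3(ii) now gives cost $32\ell^2\sum_uz_uJ_u^2\le32\ell^2\kappa J\le512\ell^3\kappa^2$. ∎

Algorithm 2 builds a hierarchy of anchor sets, which need not be nested. It then releases their values, starting with the smallest set.

> **Algorithm 2: Propagate$(w,\zeta,\varepsilon)$**
> 1. Set $\nu=160\ell^2\zeta/\varepsilon$ and $\theta=\nu\sqrt{2\ell}$.
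> 2. Set $B_0=U$, $B_{i+1}=\text{Shield}(w,B_i)$ for $0\le i\le\ell-2$, and $B_\ell=\emptyset$.
> 3. For $i=\ell-1,\dots,0$:
>    - Let $\phi_i$ be the extension in $w$ of $\hat h_{i+1}$ on $B_{i+1}$ and $f$ on $T$.
>    - For each $v\in B_i$, release $\phi_i(v)+N(0,\nu^2I_k)$.
>    - Obtain $\hat h_i(v)$ by applying $y\mapsto\mathrm{sign}(y)\max\{|y|-\theta,0\}$ to each released coordinate.
> 4. Output $\hat h=\hat h_0$ on $U$, and $\hat h=f$ on $V_0$.

**Theorem 4.3.** Let $\Gamma=500\ell^{7/2}/\varepsilon$. For every $w$ and $\zeta>0$, the output satisfies $\max_v\|\hat h(v)-h^w(v)\|_\infty\le\Gamma\zeta$ except with probability $e^{-\ell/2}$.

Suppose moreover that $w'$ has $\kappa\le1/(8\Gamma)$, and that one of the following holds:

- (a) $\zeta\ge2\kappa$;
- (b) $k=1$ and $\sum_a\kappa_a|\nabla h^w(a)|\le\zeta/4$.

Then, in the run on $w$, the privacy loss against $w'$ is at most $\varepsilon$ except with probability $e^{-\ell/2}$.

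*Proof.* Call a history good if no conclusion of Lemma 4.1 has failed for $w$, including (1) for the upcoming round, and every Gaussian noise coordinate so far has magnitude at most $\theta$. A bad history occurs with probability at most $(13n\ell^3+2\ell nk)e^{-\ell}\le e^{-\ell/2}/2$. On good histories the sizes $|B_i|$ halve, so $B_{\ell-1}=\emptyset$. Thus every $B_i$ has loads at most $2K$ with anchors $B_{i+1}$.

*Accuracy.* On a good history, $\hat h_i(v)$ is within $2\theta$ of $\phi_i(v)$ in each coordinate. Extension is an averaging operation, and $h^w$ is the extension of its own values on $B_{i+1}$. So the error grows by at most $2\theta$ per level, and every $\phi_i$ and $\hat h_i$ is within $2\theta\ell\le\Gamma\zeta$ of $h^w$.

*Privacy.* By Lemma 4.2, the at most $6\ell^3$ Poisson rounds have total cost at most $3072\ell^6\kappa^2\le\varepsilon^2/(8\ell)$.

Now fix a good history before level $i$. Let $\phi'$ be the extension of the same values in $w'$, and put $X=\sum_a\kappa_a\|\nabla\phi'(a)\|_2$. We claim that $X\le\zeta$.

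In case (a), adding noise of magnitude at most $\theta$ and then thresholding does not increase the magnitude of a coordinate. By induction all anchor values lie in the unit ball, and so does $\phi'$. Hence $X\le2\kappa\le\zeta$.

In case (b), Lemma 3.1 gives $\|\phi'-\phi_i\|_\infty\le X$, and we know $\|\phi_i-h^w\|_\infty\le\Gamma\zeta$. Hence
$$X\le\zeta/4+2\kappa(\Gamma\zeta+X)\le\zeta/2+X/2,$$
which proves the claim.

By Corollary 3.2 and Lemma 2.3(i), the $\ell$ Gaussian releases have total cost $\ell\cdot8K\zeta^2/\nu^2=\varepsilon^2/(8\ell)$. Lemma 2.3(iii) completes the proof. ∎

## 5 Bounded Sensitivity in General Graphs

For neighboring graphs, $w_G$ and $w_{G'}$ may have large $\kappa$, because the new edge may join distant nodes. We therefore lower the conductance of resistors whose *leverage* $w_aR_a(w)$ is large. Under a hard limit on leverage, one deletion could start a long cascade of further reductions. To prevent this, we let the limit rise slightly as a resistor loses conductance.

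> **Algorithm 3: LeverageCap$(G,\rho)$**
> 1. Let $A$ be the set of resistors of $E$. For $t\in\mathbb R_{\ge0}^A$, put $w_a(t)=c_ae^{-t_a}$ on $A$ and $w_a(t)=0$ elsewhere.
> 2. Output $w(t)$ for the minimizer $t$ of
> $$\ln\det M(w(t))+\rho\sum_{a\in A}\Big(t_a+\frac{t_a^2}{2\ell}\Big).$$

By the Cauchy–Binet formula, the first term is the logarithm of a nonnegative combination of exponentials of linear functions of $t$. So the objective is strongly convex, and its minimizer satisfies
$$w_aR_a(w)\le\rho(1+t_a/\ell)\quad\text{for all }a\in A,\qquad\text{with equality if }t_a>0.\tag{3}$$

**Lemma 5.1.** Let $1/n\le\rho\le1/(36\ell)$.

(i) The resistors of the $\rho$-core keep their nominal conductances.

(ii) Let $w,w'$ be the outputs on neighboring graphs, in either order. There are $m_a\ge0$, supported on the resistors of the larger graph, such that
$$\sum_am_a\le9\ell,\qquad\kappa_a\le4m_a\min\{\rho,c_aR_a(w)\}.$$
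In particular, $\kappa\le36\rho\ell$.

*Proof.* If $t_a>0$, then $\rho\le w_aR_a(w)\le4e^{-t_a}/\mu$, so $t_a\le\ell$. Hence every leverage is at most $2\rho$.

We first prove a comparison principle. Let $A^-\subseteq A^+$. Suppose $t^-\ge0$ satisfies the inequalities in (3) for the network on $A^-$, and let $t^+$ be the minimizer for $A^+$. Then $t^+\le t^-$ on $A^-$. To see this, suppose that $\tau=\max_{a\in A^-}(t^+_a-t^-_a)$ is positive and is attained at $a$. Then $M^+\succeq e^{-\tau}M^-$, so
$$w^+_aR^+_a\le w^-_aR^-_a\le\rho(1+t_a^-/\ell)<\rho(1+t_a^+/\ell).$$
Since $t^+_a>0$, this contradicts (3).

(i) Let $H$ be the core, and consider the resistors of an edge $e=\{u,v\}$ in $w_H$. We have $M(w_H)\succeq\beta\,\mathrm{diag}(d_H)$. Together with Rayleigh monotonicity, this bounds the leverage of $(u,v)$ by both $R_H(e)$ and $(1/d_H(u)+1/d_H(v))/\beta$. The leverage of $(u,u^*)$ is at most $1/d_H(u)$, which is at most $R_H(e)$. By Definition 2.1, all these leverages are at most $\rho$. Apply the comparison principle with $t^-=0$.

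(ii) Let $-$ and $+$ refer to the smaller and the larger graph. The comparison principle gives $w^+\ge w^-$, so $M^+\succeq M^-$. For $a\in A^-$ we claim that
$$w_a^-R_a^--w_a^+R_a^+\ge\rho(t_a^--t_a^+)/\ell.$$
If $t_a^->0$, this follows from (3). Otherwise $t_a^+=t_a^-=0$, and it follows from $R_a^+\le R_a^-$.

In every network, $\sum_aw_aR_a+\mu\operatorname{tr}M^{-1}=|U|$, and the trace term does not increase from $M^-$ to $M^+$. So the leverage lost by the old resistors is at most the leverage of the new ones. There are at most three new resistors, so this is at most $6\rho$. Therefore $\sum_{a\in A^-}(t_a^--t_a^+)\le6\ell$.

Let $m_a=t_a^--t_a^+$ on $A^-$, and let $m_a=1$ on the new resistors. Then $\sum_am_a\le9\ell$ and
$$(w_a^+-w_a^-)R_a^+\le m_aw_a^+R_a^+\le m_a\min\{2\rho,c_aR_a^+\}.$$
These terms sum to at most $18\rho\ell\le1/2$, so $M^-\succeq M^+/2$. Thus $R_a^+\le R_a^-\le2R_a^+$, and the bound on $\kappa_a$ follows. ∎

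**Theorem 5.2 (Private propagation at any depth).** For every $\alpha\in[0,1/2]$ and $\rho\in[1/n,1]$, there is a polynomial-time algorithm that is $(\varepsilon,\delta)$-DP on all graphs and has the following guarantee. Let $H$ be the $\rho$-core of $G$, and if $\alpha=0$ assume that every component of $G$ meets $V_0$. With probability at least $1-\delta$, simultaneously for all $s\in V$,
$$\|\hat h(s)-h_G(s)\|_\infty\le O\Big(\frac\rho\varepsilon\log^{9/2}\frac{nk}\delta\Big)+2q_H(s).$$
If $\rho(G)\le\rho$, the last term is zero.

*Proof.* Set $\zeta=72\rho\ell$, so that $\Gamma\zeta=O(\rho\ell^{9/2}/\varepsilon)$. If $\Gamma\zeta>1/4$, output zero, which has error at most $1$. Otherwise output $\text{Propagate}(\text{LeverageCap}(G,\rho),\zeta,\varepsilon)$.

For neighboring graphs, Lemma 5.1(ii) gives $\kappa\le\zeta/2\le1/(8\Gamma)$. Privacy follows from Theorem 4.3(a). Accuracy follows from Theorem 4.3, Lemma 5.1(i) and Fact 2.2. The algorithm solves one convex program and polynomially many linear systems. ∎

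In node classification, $f(v)$ is a probability vector over $k$ classes, and $s$ is assigned the class with the largest coordinate in $h_G(s)$. Every node whose margin exceeds twice the bound above therefore receives its non-private class. The whole output may be published, so the guarantee survives any collusion among users.

## 6 Label Propagation with Instance-Adapted Error

In this section $\alpha=0$ and $k=1$, so resistors are simply pairs of nodes. Define the *deletion sensitivity*
$$\mathrm{DS}(G)=\max_{e\in E}\|h_G-h_{G-e}\|_\infty.$$
Under the hypothesis below no edge is a bridge, so each $h_{G-e}$ is defined.

**Theorem 6.1.** There are an absolute constant $c>0$ and a polynomial-time algorithm, $(\varepsilon,\delta)$-DP on all graphs, with the following guarantee for $\alpha=0$ and $k=1$. Suppose that every component of $G$ meets $V_0$ and that every edge has $R_G(e)\le c\varepsilon/\log^{11/2}(n/\delta)$. Then, with probability at least $1-\delta$,
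$$\|\hat h-h_G\|_\infty\le O\Big(\frac{\mathrm{DS}(G)+n^{-9}}\varepsilon\log^{11/2}\frac n\delta\Big).$$

The algorithm uses its current estimate to exclude pairs that would be too influential as edges. This lowers the sensitivity and allows a better estimate. Set
$$\varepsilon_1=\frac\varepsilon{4\ell},\qquad\Gamma=\frac{500\ell^{7/2}}{\varepsilon_1},\qquad\rho=\frac{10^{-5}}{\ell\,\Gamma},$$
and choose $c$ so that the hypothesis gives $\rho(G)\le\rho/2$. If $\rho<1/n$, only the edgeless graph meets the hypothesis, and we output $f$.

> **Algorithm 4: AdaptivePropagate$(G)$**
> 1. Let $w^0=\text{LeverageCap}(G,\rho)$. Release $12\ell$ independent vectors $g_j\sim N(0,M(w^0)^{-1})$. For each pair $a$, let $\hat R_a$ be the average of $(b_a^\top g_j)^2$.
> 2. Set $\hat h\gets0$ and $\eta\gets1$. Repeat $\ell$ times:
>    - Let $F=\{a:\hat R_a|\nabla\hat h(a)|\le8\rho\eta\}$.
>    - Release $|E\setminus F|+\mathrm{Lap}(1/\varepsilon_1)$. If it exceeds $\ell/\varepsilon_1$, go to step 3.
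>    - Let $w=\text{LeverageCap}((V,E\cap F),\rho)$ and $Z=\rho\eta+\max_{a\in F}\min\{\rho,R_a(w)\}\,|\nabla h^w(a)|$.
>    - Release $\ln Z+\mathrm{Lap}(1/\ell)$. If it exceeds $\ln(100\rho\eta)$, go to step 3.
>    - Set $\hat h\gets\text{Propagate}(w,\eta/(2\Gamma),\varepsilon_1)$, and then $\eta\gets\eta/2$.
> 3. Output $\hat h$.

Here $\mathrm{Lap}(b)$ is Laplace noise of scale $b$, and an empty maximum is zero.

*Proof of Theorem 6.1.* By chi-squared and Laplace tail bounds, the following hold except with probability $(2n^2+2\ell)e^{-\ell}$:

- $R_a(w^0)/2\le\hat R_a\le2R_a(w^0)$ for every pair $a$;
- every Laplace variable has magnitude at most $\ell$ times its scale.

We also exclude the failure events of Theorem 4.3 in the at most $\ell$ calls. The total excluded probability is at most $\delta$.

*Privacy.* Fix an ordered pair of neighbors. There are at most $3\ell+1$ stages, so it suffices to bound the loss of each by $\varepsilon_1$. Given the history, $F$ is the same on both inputs. Hence Lemma 5.1(ii) applies to each pair of networks that we compare, and $\kappa\le36\rho\ell\le1/(8\Gamma)$.

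Let $M,M'$ be the two matrices in step 1. Its loss is
$$6\ell\ln\frac{\det M}{\det M'}+\frac12\sum_jg_j^\top(M'-M)g_j.$$
The logarithm is at most $\operatorname{tr}(M'^{-1}(M-M'))\le\kappa$. The second term is at most $6\ell\sum_a|w^0_a-w'^0_a|\hat R_a\le12\ell\kappa$. So the loss is at most $18\ell\kappa\le\varepsilon_1$.

The count $|E\setminus F|$ has sensitivity one, so its release has loss at most $\varepsilon_1$.

Within a round, both networks are supported on $F$. So Lemma 5.1(ii) gives
$$\sum_a\kappa_a|\nabla h^w(a)|\le36\ell Z.\tag{4}$$
Lemma 3.1, with the two networks exchanged, gives $\|h^w-h^{w'}\|_\infty\le36\ell Z$. Also $R_a(w')\le(1+\kappa)R_a(w)$. Hence $Z'\le(1+\kappa)(1+72\rho\ell)Z$. By symmetry $|\ln Z-\ln Z'|\le108\rho\ell\le\varepsilon_1/\ell$, so the second test has loss at most $\varepsilon_1$.

If that test passes, then $Z\le300\rho\eta$. The left side of (4) is then at most $10800\ell\rho\eta\le\eta/(8\Gamma)$. Theorem 4.3(b) therefore bounds the loss of the call to Propagate by $\varepsilon_1$.

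*Accuracy.* By Lemma 5.1(i), $w^0=w_G$. Write $h=h^{w_G}$ and $R_a=R_a(w_G)$, and put $\sigma=\max_{a\in E}R_a|\nabla h(a)|$.

Deleting $a$ changes $\nabla h(a)$ to $\nabla h(a)/(1-R_a)$, so it moves one endpoint by at least $R_a|\nabla h(a)|/2$. Fact 2.2(ii), applied to $G$ and to $G-a$, gives
$$\sigma\le2\,\mathrm{DS}(G)+8n^{-9}.\tag{5}$$

Suppose a round starts with $\|\hat h-h\|_\infty\le\eta$ and $\rho\eta\ge\sigma$. Every edge then has $\hat R_a|\nabla\hat h(a)|\le2\sigma+4\rho\eta\le8\rho\eta$. So $E\subseteq F$, the first test passes, and $w=w_G$. Every $a\in F$ has
$$\min\{\rho,R_a\}|\nabla h(a)|\le2\hat R_a|\nabla\hat h(a)|+2\rho\eta\le18\rho\eta.$$
Thus $Z\le19\rho\eta$, and the second test passes. The round ends with error at most $\eta/2$.

Initially $\|\hat h-h\|_\infty\le1$. By induction, the final value of $\eta$ is at most $\max\{\sigma/\rho,2^{-\ell}\}$.

If no round was completed, the output is within $\eta=1$ of $h$. Otherwise it is within the final $\eta$ of $h^w$, where $w$ is the network of the last completed round. That round passed the first test, so it removed $m\le2\ell/\varepsilon_1\le1/(2\rho)$ edges. Their leverages sum to at most $1/2$, so removing them at most doubles every resistance. All remaining leverages are then at most $\rho$, so $t=0$ satisfies (3) and $w$ has nominal conductances on $E\cap F$. Lemma 3.1 with $\phi'=h$ gives
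$$\|h^w-h\|_\infty\le2m\sigma\le\sigma/\rho.$$
The total error is at most $2\sigma/\rho+2^{-\ell}+2n^{-9}$. The theorem follows from (5) and $1/\rho=O(\ell^{11/2}/\varepsilon)$. ∎

## 7 Conclusion

On graphs whose edges have small effective resistance, public labels can be propagated privately to all nodes, with only logarithmic overhead for the number of nodes and the length of the walks. Three natural questions remain: whether the same holds under pure DP, whether it can be achieved in nearly linear time, and what replaces resistance in directed graphs.

**Limitations.** The results are theoretical, and the constants and logarithmic factors are large. The labels are not protected. The additive bound of Theorem 5.2 is meant for propagated labels and features, and individual PPR entries are usually smaller than it. We do not improve the $O(1/(\varepsilon\alpha D^2))$ noise scale that [11] obtains for one source under its weaker, joint notion of privacy.

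## A Tightness of the Error Bounds

**Theorem A.1.** Let $\alpha\in[0,1/2]$, $0<\rho\le1$, $n\ge16/\rho$, $\varepsilon\le1$ and $\delta\le n^{-2}$. There are a set $V_0$ and scalar labels with the following property. Every $(\varepsilon,\delta)$-DP algorithm has maximum error $\Omega(\min\{1,\rho\log n/\varepsilon\})$, with probability at least $1/3$, on some connected graph whose edge resistances are all at most $\rho$.

*Proof.* Let $D=\lceil2/\rho\rceil$ and $j=\min\{D,\lfloor\ln(n/5)/\varepsilon\rfloor\}\ge1$. Let $V_0$ be a clique with $D$ nodes of label $0$ and $D$ nodes of label $1$. There are at least $n/2$ other nodes $v_1,v_2,\dots$, and we set $f(v_i)=0$.

In $G_0$, join every $v_i$ to all nodes of $V_0$ with label $0$. Obtain $G_i$ from $G_0$ by also joining $v_i$ to $j$ nodes with label $1$. Every edge of $G_i$ lies in at least $D-1$ triangles, so its resistance is at most $2/(D+1)\le\rho$.

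In $G_i$, the value at $v_i$ is $j/((1+\beta)(D+j))\ge j/(6D)$, and every other unlabeled node has value $0$. So error below $j/(12D)$ implies the event $O_i$ that $v_i$ has the unique largest output among the unlabeled nodes.

The events $O_i$ are disjoint, so one of them has probability at most $2/n$ on $G_0$. By group privacy, its probability on $G_i$ is at most $e^{j\varepsilon}(2/n+j\delta)\le3/5$. Finally, $j/(12D)=\Omega(\min\{1,\rho\log n/\varepsilon\})$. ∎

**Proposition A.2.** Let $\varepsilon\le1$ and $\delta\le1/20$, and let $G$ be as in Theorem 6.1. Every $(\varepsilon,\delta)$-DP algorithm has error at least $\mathrm{DS}(G)/2$, with probability at least $1/4$, on $G$ or on some $G-e$.

*Proof.* Let $e$ attain $\mathrm{DS}(G)$. The open balls of radius $\mathrm{DS}(G)/2$ around $h_G$ and $h_{G-e}$ are disjoint. If each had probability above $3/4$ on its own graph, privacy would give $3/4<\exp(\varepsilon)/4+\delta$, which is false. ∎

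## B Proofs of Fact 2.2 and Lemma 2.3

*Proof of Fact 2.2.* (i) Expected hitting times within a component are at most $n^3$, and each step stops the walk at random with probability at most $\beta$. So in a component that meets $V_0$, $h_G$ is within $2\beta n^3$ of the harmonic extension.

In any other component with an edge, the same argument shows that any two values of $h_G$ are within $2\beta n^3$ of each other. By stationarity, their degree-weighted average equals that of $f$.

In both cases $h_G$ is within $O(n^{-7})$ of a function that does not depend on $\alpha\le n^{-10}$. For such $\alpha$, the minimum in Definition 2.1 is always the resistance, so the cores agree. Raising $\alpha$ only stops the walk earlier, so $q_H$ does not increase.

(ii) The claim is trivial if $s$ is labeled or isolated. Otherwise let $M=M(w_G)$. The walk in $w_G$ ends through one of the fixed conductances $\mu$ with probability
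$$\mu\sum_vM^{-1}(s,v)\le\mu nM^{-1}(s,s)\le n^{-9}.$$
Here we used that $M^{-1}(s,s)$ is the resistance from $s$ to $T$. It is at most $n$ if $\alpha=0$, and at most $1/\beta\le n^{10}$ otherwise.

Until it ends in this way, the walk can be coupled with the walk in $G$. So the trajectories that use only resistors of $H$ have total probability at least $1-q_H(s)-n^{-9}$ in $w_G$. Each of them is at least as likely in $G$, and at least as likely in $w$. The two endpoint distributions are therefore within total variation distance $q_H(s)+n^{-9}$, and $\|f\|_2\le1$ gives the claim. ∎

*Proof of Lemma 2.3.* (i) The moment is at most $\exp(p(p+1)\Delta^2/(2\nu^2))$, and $p\ge1$.

(ii) The logarithm of the moment equals
$$\sum_uz_u\big(e^{p\Delta_u}-1+p(e^{-\Delta_u}-1)\big).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, this is at most $(p^2+p)\sum_uz_u\Delta_u^2$.

(iii) Let $L$ be the total loss, and let $\mathcal G$ be the event that all histories are good. Conditioning on one release at a time gives
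$$\mathbb E[e^{pL}\mathbf 1_{\mathcal G}]\le\exp\Big(p^2\sum_j\gamma_j\Big)\le e^\ell.$$
By Markov's inequality, $\Pr[\mathcal G,\ L>\varepsilon]\le e^{\ell-p\varepsilon}=e^{-\ell}$. ∎
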